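# Phase Retrieval of Any Fixed Signal from a Bounded Number of Random Masks: Optimal Order of Error under Random Noise in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract—We show that a bounded number of random masks suffices to recover any fixed signal with $M$ entries from the intensities of its masked Fourier transforms, under independent, centered, subexponential noise of known level. Gaussian and photon counting noise are included. At every noise level, the mean squared error is within a constant factor of the minimax error that is possible when the phases are measured. The reconstruction takes nearly linear time, and no flatness, sparsity or genericity of the signal is assumed. For arbitrary perturbations of fixed size, order $\log M$ masks are necessary. The method is polarization, with the expander graph replaced by a Cayley graph of bounded degree.**

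## I. INTRODUCTION

A detector in diffraction imaging records the intensity of a wave but not its phase. To compensate for this loss, one exposes the object several times through known masks. Since each mask costs an exposure, one asks how few of them allow a fast and stable reconstruction.

Formally, let $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_r}$, $M=|G|$ and $\chi_\ell(m)=\exp(2\pi i\sum_j\ell_jm_j/n_j)$. The number $r$ is fixed; for images, $r=2$. Given a signal $x\in\mathbb C^G$, an exposure with the mask $g\in\mathbb C^G$ yields

$$b_g(\ell)=|V_gx(\ell)|^2+\nu_g(\ell),\qquad V_gx(\ell)=\sum_m x(m)\overline{g(m)\chi_\ell(m)},\qquad \ell\in G. \tag{1}$$

We measure errors by $\operatorname{dist}(x,y)=\min_{|\omega|=1}\|x-\omega y\|$.

We assume that, given the masks, the noise variables are independent, that the law of each depends on the masks only through its own coefficient $V_gx(\ell)$, and that

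$$\mathbb E\,\nu_g(\ell)=0,\qquad (\mathbb E|\nu_g(\ell)|^p)^{1/p}\le p\,\sigma\big(|V_gx(\ell)|+\|x\|+\sigma\big)\quad(p\ge2). \tag{2}$$

Up to a constant factor in $\sigma$, this covers the following models:

- additive Gaussian noise with standard deviation $\sigma\|x\|$;
- noise inside the modulus, $b=|V_gx+\varepsilon|^2-\sigma^2$, with $\varepsilon$ centered Gaussian of variance $\sigma^2$;
- photon counts, $b=\sigma^2\,\mathrm{Poisson}(|V_gx|^2/\sigma^2)$.

Polarization was introduced by Alexeev, Bandeira, Fickus and Mixon [2]. It was adapted to masks in [3], and to time-frequency structured measurements by Salanevich and Pfander [16]. Both adaptations use order $\log M$ masks, because an abelian Cayley graph needs logarithmic degree to be an expander. The experiments in [16] suggest that under Gaussian noise the error is bounded by a constant times the noise level. The guarantee later proved in [14] holds for a fixed signal and involves the square root of the noise norm.

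For PhaseLift with random masks and a fixed signal, the sufficient number of masks was reduced from $O(\log^4M)$ [7] to $O(\log^2M)$ [10], and recently to $O(\log M)$ [11]. With $O(\log M)$ masks, stability is known up to a factor $\log^2M$ [5]. Order $\log M$ is necessary for erasure masks [10]. Schemes with a bounded number of masks, such as [6], [12], [15], place conditions on the signal.

In this paper we remove the logarithm from both the number of masks and the error. Theorem III.6 provides $K_0$ random masks and an algorithm such that, under (2),

$$\mathbb E\operatorname{dist}(\hat x,x)^2\le C\sigma^2\qquad\text{for every fixed }x\in\mathbb C^G\text{ and every }\sigma>0.$$

Here $K_0$ and $C$ depend only on $r$, and the running time is nearly linear in $M$. This is the mean square form of the behavior observed in [16], obtained from $O(M)$ measurements. For photon counts, it says that $O(M/\delta^2)$ photons give relative error $\delta$. Proposition III.7 shows that the order $\sigma^2$ is optimal and that the theorem fails for arbitrary perturbations.

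The expectation includes the masks, so the guarantee is non-uniform, as in [5], [7], [10], [11], [14]. The algorithm is given $\sigma$. Our masks have the polarized form used in [16], but they come from several random windows rather than from translates of one. The constants are very large, and we have not optimized them.

Section II shows that random noise does not accumulate on a suitable graph of bounded degree, provided that a vector correlated with $x$ is available. Section III constructs such a vector for each signal and proves the main theorem.

## II. POLARIZATION WITHOUT EXPANDERS

Until Section III-D, we take $\|x\|=1$ and $\sigma\le1$. We fix $\gamma=10^{-3}$. Implied constants may depend on $r$ and on the order of a moment. The letter $\tau$ denotes a positive constant that may change from line to line. *With high probability* means with probability $1-O(M^{-\tau})$, so in such statements we may assume that $M$ is large.

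We write $|\cdot|$ for the Euclidean or Frobenius norm in bounded dimension, and $\operatorname{sgn}w=w/|w|$, with $\operatorname{sgn}0=0$. Normalizing a zero signal gives an arbitrary unit vector. For a function $f$ of the frequency $\ell$, we put

$$\operatorname{Av}f=\frac1M\sum_\ell f(\ell),\qquad \check f(t)=\operatorname{Av}_\ell f(\ell)\chi_\ell(t),\qquad \|f\|_{L^p}=(\operatorname{Av}|f|^p)^{1/p}.$$

We also put $\|f\|_p=(\mathbb E\operatorname{Av}|f|^p)^{1/p}$, which for a random variable is its usual moment norm.

A *Steinhaus vector* has independent entries uniform on the unit circle. We use the following standard facts.

**(F1)** If the $X_j$ are independent and centered given the masks, then $\|\sum X_j\|_p\lesssim(\sum\|X_j\|_p^2)^{1/2}$ for $p\ge2$ (Marcinkiewicz–Zygmund).

**(F2)** A polynomial $X$ of bounded degree in Steinhaus variables and their conjugates satisfies $\|X\|_p\lesssim\|X\|_2$ (hypercontractivity).

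**(F3)** A $\lambda$-Lipschitz function of a Steinhaus vector deviates from its mean by more than $t$ with probability at most $4e^{-ct^2/\lambda^2}$.

**(F4)** For a Steinhaus vector $\zeta$ and $w\ne0$, we have $\mathbb P(|\langle w,\zeta\rangle|\le\delta\|w\|)\lesssim\sqrt\delta$.

To check (F4), take $\|w\|=1$. The Bessel function satisfies $|J_0(s)|\le(1+cs^2)^{-1/4}$. Hence the characteristic function $\prod_mJ_0(|w(m)|s)$ of $\operatorname{Re}\langle w,\zeta\rangle$ obeys the same bound, and Esseen's concentration inequality applies.

For windows $g_1,\dots,g_K$ with entries of modulus at most one, let $\Phi y=(V_{g_k}y)_{k\le K}$ and $\xi=\Phi x$. The adjoint $\Phi^*$ refers to the norm of $L^2$.

**Lemma II.1** (cf. [2], [3]). *Let $c\in G$ and $\omega=e^{2\pi i/3}$. The $3K^2$ masks $g_j+\omega^{-s}\chi_cg_k$ provide matrices*

$$Y(\ell)=\xi(\ell)\xi(\ell+c)^*+N(\ell),\qquad \ell\in G.$$

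*Given the masks, the $N(\ell)$ are independent and centered, with $p$-th moment norms $O_{p,K}\big(\sigma(1+|\xi(\ell)|+|\xi(\ell+c)|)\big)$.*

*Proof.* Combine (2) with $V_{\chi_cg}x(\ell)=V_gx(\ell+c)$ and $a\bar b=\frac13\sum_{s=0}^2\omega^s|a+\omega^sb|^2$. ∎

A *graph block* uses $K=50$ independent Steinhaus windows and shifts $c_0=0,c_1,\dots,c_D$, where $D=(r+1)d$ and $d=6000$. The list $c_1,\dots,c_D$ contains $d$ copies of each standard generator of $G$ and $d$ independent uniform elements, independent of the windows. Separate exposures give data $Y_i$, with noise $N_i$, for each shift $c_i$.

We have $\Phi^*\Phi=KI$. By (F2), the positive moments of $|\xi(\ell)|$ are bounded. By (F4), $\mathbb P(|\xi(\ell)|\le\delta)\lesssim\delta^{25}$, and so

$$\mathbb E|\xi(\ell)|^{-24}\lesssim1. \tag{3}$$

This estimate replaces the deletion of small vertices in [2], [16].

The next lemma replaces the spectral gap. Given the shifts, let $\mu_j$ be the law of $\sum_{i\ge1}s_ic_i$, where the $s_i$ are independent and uniform in $\{0,\dots,2^j-1\}$. Put

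$$B_jf(\ell)=\sum_s\mu_j(s)f(\ell+s),\qquad \beta_j(m)=\sum_s\mu_j(s)\chi_s(m).$$

**Lemma II.2.** *For $m\ne0$, we have $\mathbb E|\beta_j(m)|^2\lesssim2^{-jd}$. Consequently, $\mathbb E\sum_s|\mu_j(s)-1/M|^2\lesssim2^{-jd}$.*

*Proof.* Let $m$ have order $q$, and put $R=2^j$. The number $\beta_j(m)$ is the product of the factors $R^{-1}\sum_{s<R}\chi_{c_i}(m)^s$.

For a uniform shift, the mean square of this factor is the probability that two independent choices of $s$ agree modulo $q$. This is at most $1/q+1/R$. For some standard generator $c$, the number $\chi_c(m)$ is a nontrivial $q$-th root of unity, and its factor has modulus at most $\min(1,q/R)$. Therefore

$$\mathbb E|\beta_j(m)|^2\le\big[(1/q+1/R)\min(1,q/R)^2\big]^d\le(2/R)^d.$$

Parseval's identity gives the second claim. ∎

We now propagate phases along many paths at once. Abbe, Massoulié, Montanari, Sly and Srivastava [1] used averaging over paths for synchronization on grids. Here it takes the place of the eigenvector method of [17].

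ALGORITHM 1 (AVERAGING OVER PATHS):

1) Input: matrices $Y_1,\dots,Y_D$, a length $R=2^J$, and $f:G\to\mathbb C^K$.
2) Set $W_i=\operatorname{sgn}Y_i$ and $(U_ih)(\ell)=W_i(\ell)h(\ell+c_i)$.
3) Set $A_j=\prod_{i=1}^D\frac12(I+U_i^{2^j})$ for $0\le j<J$.
4) Output: $Af$, where $A=A_0A_1\cdots A_{J-1}$.

Each $U_i^{2^j}$ is a shift with matrix weights. Repeated squaring therefore computes $Af$ in $O(M(J+1))$ operations.

The value $Af(\ell)$ is an average over paths from $\ell$ with at most $DR$ edges. Each path applies the product of its weights to the value of $f$ at its endpoint. Its displacement after stages $0,\dots,j-1$ has law $\mu_j$.

Let $u=\operatorname{sgn}\xi$, and mark noiseless objects with a superscript $0$. Then $W_i^0(\ell)=u(\ell)u(\ell+c_i)^*$, and these weights telescope along every nonempty path. The empty path has probability $2^{-jD}$ in the first $j$ stages, so

$$A_0^0\cdots A_{j-1}^0h=u\,B_j(u^*h)+2^{-jD}(I-uu^*)h. \tag{4}$$

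With $Z_i(\ell)=N_i(\ell)/(|\xi(\ell)||\xi(\ell+c_i)|)$, we also have

$$|W_i-W_i^0|\le2|Z_i|,\qquad W_i-W_i^0=Z_i'+O(|Z_i|^2), \tag{5}$$

where $Z_i'=Z_i-W_i^0\operatorname{Re}\langle Z_i,W_i^0\rangle$ is real-linear in $Z_i$. The second estimate follows from Taylor's formula when $|Z_i|\le\frac12$, and from the first estimate otherwise.

When the errors are polynomially small, propagation can start from a single vertex.

**Lemma II.3.** *Let $0<\delta\le M^{-\gamma/2}$. Suppose that matrices $\tilde Y_0,\dots,\tilde Y_D$, computed from a graph block, satisfy*

$$\|\tilde Y_i-\xi\,\xi(\cdot+c_i)^*\|_2\lesssim\delta.$$

*Run Algorithm 1 on them with $R\asymp\delta^{-1/2}$ and $f=M\mathbf 1_{\{\ell_0\}}e_1$, where $\ell_0$ is independent and uniform. Let $v$ be the normalization of $\Phi^*(|\tilde Y_0|^{1/2}\operatorname{sgn}Af)$. Then $|\langle v,x\rangle|\ge\frac12$ with probability $1-O(\delta^\tau)$.*

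*Proof.* By (3), (5) and the Cauchy–Schwarz inequality, $\|W_i-W_i^0\|_1\lesssim\delta$. All weights are contractions, so the error along a path is at most the sum of its edge errors. Averaging over $\ell_0$ gives $\|Af-A^0f\|_1\lesssim R\delta$.

Put $\alpha=u(\ell_0)^*e_1$. Formula (4), Lemma II.2 and $M\le\delta^{-2000}$ yield

$$\|Af-\alpha u\|_1\lesssim R\delta+(MR^{-d})^{1/2}+R^{-D}\lesssim\delta^{1/2}.$$

By Markov's inequality and (F4), with probability $1-O(\delta^\tau)$,

$$\|Af-\alpha u\|_{L^1}\le\delta^{3/8},\qquad|\alpha|\ge\delta^{1/8},\qquad\operatorname{Av}|\xi|^4\le\delta^{-1/8}.$$

We have $|\operatorname{sgn}Af-(\operatorname{sgn}\alpha)u|\le2\min(1,|Af-\alpha u|/|\alpha|)$. On the above event, the Cauchy–Schwarz inequality therefore gives

$$\operatorname{Av}\big(|\xi|^2|\operatorname{sgn}Af-(\operatorname{sgn}\alpha)u|^2\big)\lesssim\delta^{1/16}.$$

Finally, $(|\tilde Y_0|^{1/2}-|\xi|)^2\le|\tilde Y_0-\xi\xi^*|$, whose expected average is $O(\delta)$. Thus, with probability $1-O(\delta^\tau)$, the vector being normalized is $K(\operatorname{sgn}\alpha)x+O(\delta^\tau)$. ∎

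At a constant noise level, we use only short paths. A rough estimate of $x$ then aligns the distant parts of the graph.

**Lemma II.4.** *Fix $v\in\mathbb C^G$ with $\|v\|\le1$. For a graph block, put $a=|Y_0|^{1/2}$ and take $R\asymp\sigma^{-1/4}$. Let $w$ be the normalization of $\Phi^*\big(a\,A(a\,\Phi v)\big)$. If $1\le t\le2/\sigma$ and $|\langle v,x\rangle|\ge t^{-1/2}$, then*

$$\mathbb P(\operatorname{dist}(w,x)>t\sigma)\lesssim t^{-1/4}.$$

*Proof.* We shall find a random scalar $\lambda$ such that

$$A(a\,\Phi v)=(K\langle v,x\rangle+\lambda)u+e,\qquad\|\lambda\|_4\lesssim\sigma^{3/4},\qquad\|e\|_4\lesssim\sigma. \tag{6}$$

Note that $|a-|\xi||\le|N_0|/|\xi|$. By Lemma II.1 and (3), both $Z_i(\ell)$ and $a(\ell)-|\xi(\ell)|$ have twelfth moment norm $O(\sigma)$. This holds for every $\ell$, also conditionally on the shifts. Hence replacing $a\Phi v$ by $f=|\xi|\Phi v$ costs $O(\sigma)$ in the norm $\|\cdot\|_4$. The moments of $f(\ell)$ are bounded by (F2).

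Expand each path product about the noiseless weights. Telescoping twice bounds the remainder after the linear terms by the sum, over pairs of positions on the path, of the products of their edge errors. By (5) and Hölder's inequality,

$$Af=A^0f+\sum_{j<J}A_0^0\cdots A_{j-1}^0h_j+e',\qquad\|e'\|_4\lesssim R^2\sigma^2\lesssim\sigma. \tag{7}$$

Here $h_j$ is obtained from $A_j^0\cdots A_{J-1}^0f$ by replacing one weight of stage $j$ by the corresponding $Z_i'$, and summing over its position. In particular, $\|h_j\|_4\lesssim2^j\sigma$.

*The noiseless term.* The function $\varphi=u^*f=\xi^*\Phi v$ has average $K\langle v,x\rangle$ and is independent of the shifts. Lemma II.2 gives $\|B_J\varphi-\operatorname{Av}\varphi\|_2\lesssim R^{-d/2}$. The eighth moment norm of this difference is bounded, so interpolation bounds its fourth moment norm by $O(R^{-d/6})=O(\sigma)$. By (4),

$$\|A^0f-K\langle v,x\rangle u\|_4\lesssim\sigma.$$

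*The linear terms.* Put $\psi_j=u^*h_j$. By (4), the $j$-th summand in (7), evaluated at $\ell$, is

$$u(\ell)\operatorname{Av}\psi_j+u(\ell)\sum_s\Big(\mu_j(s)-\frac1M\Big)\psi_j(\ell+s)+2^{-jD}\big((I-uu^*)h_j\big)(\ell). \tag{8}$$

The first terms define $\lambda=\sum_j\operatorname{Av}\psi_j$, and $\|\lambda\|_4\lesssim R\sigma\lesssim\sigma^{3/4}$. The last terms have total norm $O(\sigma)$.

For the middle term, condition on the shifts. Fix one of the $2^D$ paths of stage $j$ and one of its at most $D2^j$ positions. Their contribution to $\psi_j(\ell)$ has fourth moment norm $O(\sigma)$. It depends on the noise linearly, and only through $N_i(\ell+s_0)$ for a fixed $i$ and $s_0$. Thus, given the masks, the contributions for different $\ell$ are independent and centered.

By (F1), the middle term of (8) has conditional fourth moment norm at most

$$C2^j\sigma\Big(\sum_s|\mu_j(s)-1/M|^2\Big)^{1/2}.$$

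The sum in parentheses is at most one. By Lemma II.2, the unconditional norm is therefore $O(2^{j-jd/4}\sigma)$. These bounds sum to $O(\sigma)$, which proves (6).

Multiply (6) by $a$ and use Hölder's inequality. The vector defining $w$ equals $K(K\langle v,x\rangle+\lambda)x+e''$, with $\mathbb E\|e''\|^2\lesssim\sigma^2$. Moreover,

$$\mathbb P(|\lambda|>t^{-1/2})\lesssim\sigma^{3/4}t^{1/2}\lesssim t^{-1/4}.$$

Outside this event, $\operatorname{dist}(w,x)\le2t^{1/2}\|e''\|$. Markov's inequality finishes the proof. ∎

## III. POLARIZATION WITH A BOUNDED NUMBER OF MASKS

It remains to find a vector correlated with $x$ when $\sigma>M^{-\gamma/2}$. We give three constructions that together cover all signals. They use a number $\rho\in[\frac14,4]$, which will be our estimate of $\|x\|^2$.

Put $q(t)=\sum_n|x(n+t)|^2|x(n)|^2$, so that $\sum_tq(t)=1$. For Steinhaus windows $g,g'$, a scalar entry $Y$ from Lemma II.1 satisfies

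$$\check Y(t)=F(t)+\check N(t),\qquad F(t)=\sum_nx(n+t)\overline{x(n)}\,\overline{g(n+t)}g'(n)\chi_c(n). \tag{9}$$

If $g$ and $g'$ are independent, or if $g=g'$ and $t\ne0$, the summands are orthogonal and $\mathbb E|F(t)|^2=q(t)$. By (F1), $\|\check N(t)\|_p\lesssim M^{-1/2}$.

### A. Compressible signals

We call $x$ *compressible* if $\|x\mathbf 1_{G\setminus S}\|^2\le M^{-\gamma}$ for some $S$ with $|S|\le M^{1/4}$. For such signals, hard thresholding [9] makes the errors polynomially small.

**Lemma III.1.** *Let $x$ be compressible. In every scalar entry $Y$ of a graph block, discard the coefficients with $|\check Y(t)|\le\rho M^{-3/8}$. The resulting matrices satisfy the hypothesis of Lemma II.3 with $\delta=M^{-\gamma/2}$.*

*Proof.* Write $\theta=\rho M^{-3/8}$. Distinguishing the cases $|\check N(t)|<\theta/2$ and $|\check N(t)|\ge\theta/2$, we bound the squared error at $t$ by a constant times

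$$\min(|F(t)|^2,\theta^2)+|\check N(t)|^4/\theta^2.$$

The expected sum of these quantities is at most

$$|S-S|\theta^2+\sum_{t\notin S-S}q(t)+O(M^{-1}\theta^{-2}).$$

The middle term is at most $2M^{-\gamma}$, and the others are $O(M^{-1/4})$. Parseval's identity proves the claim. ∎

### B. Signals with large entries

Large entries are the main difficulty, since a bounded number of masks takes almost the same values at many positions. If $x$ is not compressible, however, its small entries can serve as a reference wave that locates the large ones. This reverses the roles in holography, where a bright point is the reference.

Take three independent pairs $(g_i,g_i')$ of independent Steinhaus windows. Measure $Y^{(i)}=V_{g_i}x\,\overline{V_{g_i'}x}+N^{(i)}$, and put

$$Q_i(m,n)=g_i(m)\overline{g_i'(n)}\,\check Y^{(i)}(m-n).$$

ALGORITHM 2 (FINDING THE LARGE ENTRIES):

1) Set $T=\{t:|\check Y^{(3)}(t)|>\rho M^{-1/10}\}$.
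2) For $m\in G$, define $w_m(n)=\overline{Q_2(m,n)}\,\mathbf 1_{\{m-n\notin T\}}$.
3) Find $m_0$ maximizing $|(Q_1w_m)(m)|$, and set $y=Q_1w_{m_0}$.
4) Let $S$ index the $\lceil M^{4\gamma}\rceil$ entries of $y$ of largest modulus.
5) Output: the normalization $v$ of $y\mathbf 1_S$.

The vectors $w_m$ need not all be formed. Up to unimodular factors, the numbers $(Q_1w_m)(m)$ are the convolution of $\mathbf 1_{G\setminus T}\check Y^{(1)}\overline{\check Y^{(2)}}$ with $\overline{g_1'}g_2'$. Hence the cost is $O(M\log M)$.

**Lemma III.2.** *Suppose that $x$ is not compressible and $\|x\|_\infty\ge M^{-\gamma}$. With high probability, there is $\alpha\in\mathbb C$ such that*

$$\|x-\alpha v\|_\infty\le M^{-\gamma},\qquad|\langle x,v\rangle-\alpha|\le M^{-\gamma}.$$

*Proof.* We first show that, for fixed $m$ and $w$,

$$\|(Q_iw)(m)-x(m)\langle w,x\rangle\|_p\lesssim\|w\|_\infty. \tag{10}$$

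By (9), the noiseless part of this difference is

$$\sum_n\sum_{s\ne0}w(n)x(m+s)\overline{x(n+s)}\;g_i(m)\overline{g_i(m+s)}\,\overline{g_i'(n)}g_i'(n+s).$$

The monomials are orthonormal. The variance is therefore at most $\|w\|_\infty^2$, and (F2) applies. The noise contributes

$$g_i(m)\operatorname{Av}_\ell N^{(i)}(\ell)\chi_\ell(m)V_{g_i'}w(\ell).$$

By (F1), its moment norms are $O(M^{-1/2}\|w\|)=O(\|w\|_\infty)$. This proves (10).

Next, Markov's inequality gives $\mathbb E|T|\lesssim M^{1/5}$. At most $M^{1/30}$ values of $t$ have $q(t)>M^{-1/30}$. By (F4) and the moment bound for $\check N$, each of them is missing from $T$ with probability $O(M^{-1/24})$. Thus, with high probability,

$$|T|\le M^{1/4},\qquad q(t)\le M^{-1/30}\quad(t\notin T).$$

Condition on such a set $T$.

Choose $m_*$ with $|x(m_*)|\ge M^{-\gamma}$, and let $x'$ be the restriction of $x$ to $G\setminus(m_*-T)$. Since $x$ is not compressible, $\|x'\|^2>M^{-\gamma}$. Since $|x(m_*)x(n)|^2\le q(m_*-n)$, we also have $\|x'\|_\infty\le M^{\gamma-1/60}\le M^{-1/70}$.

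By (9), (F2) and a union bound, $\max_m\|w_m\|_\infty\le M^{-1/70}$ with high probability. Put $\delta=M^{-12\gamma}$ and $\lambda_m=\langle w_m,x\rangle$. Note that $12\gamma<1/70$ and $\overline{\lambda_{m_*}}=(Q_2x')(m_*)$.

Apply (10), with a large constant $p$, first to $Q_2$ and then, conditionally, to $Q_1$. With high probability,

$$|\lambda_{m_*}|\ge M^{-2\gamma}-\delta,\qquad|(Q_1w_m)(n)-x(n)\lambda_m|\le\delta\quad\text{for all }m,n.$$

The choice of $m_0$ now gives $|\lambda_{m_0}|\ge M^{-3\gamma}-3\delta\ge M^{-3\gamma}/2$. Hence

$$\|y/\lambda_{m_0}-x\|_\infty\le2M^{-9\gamma}.$$

Define $\alpha$ by $\alpha v=y\mathbf 1_S/\lambda_{m_0}$. On $S$, the entries of $x-\alpha v$ have modulus at most $2M^{-9\gamma}$. Some $m\in S$ has $|x(m)|\le|S|^{-1/2}$, so outside $S$ they have modulus at most $|S|^{-1/2}+4M^{-9\gamma}$. Finally, $|\langle x-\alpha v,v\rangle|\le2|S|^{1/2}M^{-9\gamma}$. ∎

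### C. Nearly flat signals

If $|\alpha|$ is bounded below, $v$ is already correlated with $x$. Otherwise we use a truncated spectral method, in the spirit of [8]. The random paving theorem of Bourgain and Tzafriri [4] lets us analyze it without logarithmic losses.

**Theorem III.3** ([18, Theorem 5]). *For every $\eta>0$, there are $\delta_0>0$ and $n_0$ with the following property. Let $H$ be a matrix of order $n\ge n_0$, with operator norm one and entries of modulus at most $(\log n)^{-2}$. Let $\Gamma$ contain each index independently with probability $\delta\le\delta_0$. Then $\mathbb E\|H_{\Gamma\times\Gamma}\|^p\le\eta^p$ for $p=2\lceil\log n\rceil$.*

Fix $\Lambda=10^3$ and $\epsilon=10^{-10}$. We then fix a large absolute constant $\Lambda'$, and after it a large integer $L$.

Call a positive semidefinite matrix $H$ of order $M$ or $LM$ *admissible* if $\|H\|\le\Lambda'^2$, its diagonal entries are at most $2/L$, and its other entries have modulus at most $M^{-\gamma/2}$. If $L$ is large enough and indices are selected with probability $1/L$, then each admissible $H$ satisfies

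$$\|H_{\Gamma\times\Gamma}\|\le(\epsilon/32)^2\quad\text{with high probability}. \tag{11}$$

Indeed, the diagonal contributes at most $2/L$. If the off-diagonal part has norm larger than $(\epsilon/32)^2/2$, we normalize it and apply Theorem III.3 and Markov's inequality.

In this subsection the windows are $g_k=\zeta\mathbf 1_{\{\kappa=k\}}$, for $k\le L$. Here $\zeta$ is a Steinhaus vector, and the labels $\kappa(m)$ are independent and uniform in $\{1,\dots,L\}$, independent of $\zeta$. The corresponding map $\Phi$ is an isometry.

**Lemma III.4.** *Fix $z$ with $\|z\|\le1.1$ and $\|z\|_\infty\le M^{-\gamma}$, and put $\Omega=\{|\Phi z|\le6\Lambda\}$. With high probability, $\|\Phi z\|_{L^4}\le2$ and*

$$\big\|\mathbf 1_\Omega\big((\Phi z)^*\Phi y-\langle y,z\rangle\big)\big\|_{L^2}\le\epsilon\|y\|\qquad\text{for all }y\in\mathbb C^G.$$

*Proof.* Given $\kappa$, expanding the fourth power gives $\mathbb E\operatorname{Av}|\Phi z|^4\le2\|z\|^4$. By the Hausdorff–Young inequality, $\|\Phi z\|_{L^4}$ is Lipschitz in $\zeta$ with constant $(\sum|z(m)|^4)^{1/4}\lesssim M^{-\gamma/2}$. The first claim follows from (F3).

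By duality, the second claim is equivalent to

$$\|\Phi^*(\theta\,\Phi z)-(\operatorname{Av}\theta)z\|\le\epsilon\|\theta\|_{L^2}\quad\text{for all scalar }\theta\text{ supported in }\Omega. \tag{12}$$

*Decoupling.* The $m$-th entry of the vector in (12) is

$$\sum_{n\ne m}\check\theta(m-n)\zeta(m)\overline{\zeta(n)}\,\mathbf 1_{\{\kappa(m)=\kappa(n)\}}z(n).$$

Let $I$ be an independent uniform subset of $G$, and put $\xi^I=\Phi(z\mathbf 1_I)$. The vector in (12) then equals

$$4\,\mathbb E_I\big[\mathbf 1_{G\setminus I}\Phi^*(\theta\xi^I)\big].$$

Let $\psi(\ell)$ be the projection of $\xi^I(\ell)$ onto the ball of radius $\Lambda'$. As a function of $I$, the vector $2\xi^I(\ell)-\Phi z(\ell)$ is a Rademacher sum of vectors of lengths $|z(n)|$. Hence $\mathbb E_I|\xi^I|^4\le C\Lambda^4$ on $\Omega$, with $C$ independent of $L$. Since $|\xi^I-\psi|\le|\xi^I|^2/\Lambda'$, replacing $\xi^I$ by $\psi$ costs at most $\frac\epsilon2\|\theta\|_{L^2}$ for sufficiently large $\Lambda'$.

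*Admissibility.* Define $\mathcal T:L^2\to\mathbb C^{G\times\{1,\dots,L\}}$ by

$$(\mathcal T\theta)(m,k)=\operatorname{Av}_\ell\theta(\ell)\psi_k(\ell)\chi_\ell(m).$$

Then $\|\mathcal T\|\le\Lambda'$, and the entries of $\mathcal T\mathcal T^*$ are $\operatorname{Av}_\ell\psi_k(\ell)\overline{\psi_{k'}(\ell)}\chi_\ell(m-m')$. The diagonal entries are at most $\|z\mathbf 1_{\{\kappa=k\}}\|^2$. By Chebyshev's inequality, this is at most $2/L$ with high probability.

Given $I$ and $\kappa$, the law of $\zeta$ is invariant under modulations and under separate rotations of the classes $\{\kappa=k\}$. The off-diagonal entries therefore have mean zero. They are also $2\Lambda'\|z\|_\infty$-Lipschitz in $\zeta$. By (F3) and a union bound, $\mathcal T\mathcal T^*$ is admissible with high probability.

*Selection of rows.* Let $\kappa'$ agree with $\kappa$ outside $I$ and be resampled on $I$. Given $I$, its graph $\Gamma'$ is independent of $\mathcal T$. The map $\theta\mapsto\mathbf 1_{G\setminus I}\Phi^*(\theta\psi)$ has norm at most $\|\mathbf 1_{\Gamma'}\mathcal T\|$.

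We couple $\Gamma'$ with a Bernoulli set $\Gamma$ of density $1/L$, independently of $\mathcal T$. For each $m$, choose $\kappa'(m)$ uniformly among the $k$ with $(m,k)\in\Gamma$, or among all $k$ if there are none. Given $\Gamma'$, each of its points lies in $\Gamma$ with the same probability $1-(1-1/L)^L\ge\frac12$. Jensen's inequality gives

$$\mathbb E\big[\|\mathbf 1_{\Gamma'}\mathcal T\|\,\big|\,\zeta,\kappa\big]\le2\,\mathbb E\big[\|\mathbf 1_\Gamma\mathcal T\|\,\big|\,\zeta,\kappa\big].$$

The norm on the right is always at most $\Lambda'$. By (11), it is at most $\epsilon/32$ with high probability. By Markov's inequality, its conditional expectation is at most $\epsilon/16$ with high probability. The truncated part thus contributes at most $\frac\epsilon2\|\theta\|_{L^2}$, and (12) follows. ∎

ALGORITHM 3 (TRUNCATED SPECTRAL METHOD):

1) Input: a unit vector $v$, and the Hermitian part $Y$ of the data from Lemma II.1, for these windows and $c=0$.
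2) Set $\mathcal G=\{\ell:|Y(\ell)|\le4\rho\Lambda^2,\ |\Phi v(\ell)|\le\Lambda\}$.
3) Set $P=\Phi^*\mathbf 1_{\mathcal G}Y\Phi$.
4) Output: a unit vector $v'$ with $\langle Pv',v'\rangle\ge\lambda_{\max}(P)-0.1$.

Since $\|P\|\le16\Lambda^2$, the power method for $P+16\Lambda^2I$, started at a Gaussian vector, completes step 4 in $O(\log M)$ iterations with high probability. The cost is $O(M\log^2M)$.

**Lemma III.5.** *There is an absolute constant $\sigma_0\in(0,1]$ such that the following holds. Let $\sigma\le\sigma_0$, let $v$ be a fixed unit vector, and suppose that $x=\alpha v+z$ with $|\alpha|\le\epsilon$ and $\|z\|_\infty\le M^{-\gamma}$. Then $|\langle v',x\rangle|\ge\frac12$ with high probability.*

*Proof.* Put $\mathcal B=\{|N|>\epsilon(1+|\xi|)\}$. Given the masks, frequencies belong to $\mathcal B$ independently, with probability at most $1/L$ if $\sigma_0$ is small. We can therefore enlarge $\mathcal B$ to a Bernoulli set of density $1/L$ that is independent of the masks.

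The operator $\Phi\Phi^*$ is block diagonal. Its $k$-th block is a projection with entries $M^{-1}\sum_{\kappa(m)=k}\overline{\chi_{\ell-\ell'}(m)}$. By Hoeffding's inequality, these blocks are admissible with high probability. So (11) gives $\|\mathbf 1_{\mathcal B}\Phi\|^2\le\epsilon$ with high probability. Assume this and the conclusions of Lemma III.4.

On $\mathcal H=\mathcal G\setminus\mathcal B$, we have $|\xi|\le5\Lambda$, $|\Phi z|\le6\Lambda$ and $|N|\le6\epsilon\Lambda$. Consequently, every unit vector $y$ satisfies

$$\Big|\langle Py,y\rangle-\|\mathbf 1_{\mathcal H}\,\xi^*\Phi y\|_{L^2}^2\Big|\le16\Lambda^2\epsilon+6\Lambda\epsilon<0.01. \tag{13}$$

Lemma III.4 also gives

$$\|\mathbf 1_{\mathcal H}\,\xi^*\Phi y\|_{L^2}\le\epsilon\Lambda+|\langle y,z\rangle|+\epsilon\le|\langle y,x\rangle|+0.01. \tag{14}$$

Outside $\mathcal G\cup\mathcal B$, either $|\Phi v|>\Lambda$ or $|\xi|>\Lambda/2$. Such frequencies have density at most $5/\Lambda^2$. By Hölder's inequality,

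$$\|\mathbf 1_{G\setminus\mathcal H}\xi\|_{L^2}\le\sqrt\epsilon+\epsilon+2(5/\Lambda^2)^{1/4}<0.2.$$

Taking $y=x$ in (13) yields

$$\lambda_{\max}(P)\ge(\operatorname{Av}\mathbf 1_{\mathcal H}|\xi|^2)^2-0.01>0.9.$$

Thus $\langle Pv',v'\rangle>0.8$, and the claim follows from (13) and (14). ∎

### B–C combined with the preceding case give the required starting vector; we now assemble the reconstruction.

### D. Algorithm

We drop the normalization of $x$. Each length $R$ below is rounded up to a power $2^J$ with $J\ge0$. The integer $k$ is a sufficiently large constant.

ALGORITHM 4 (RECONSTRUCTION ALGORITHM):

1) From one exposure with $g\equiv1$, compute $\rho=\max(\operatorname{Av}b_g,0)$.
2) From a graph block, compute $v_0$ as in Lemma II.3, using the raw data and $R=(\sqrt\rho/\sigma)^{1/2}$.
3) Compute $v_1$ in the same way, using the thresholded data of Lemma III.1 and $R=M^{\gamma/4}$.
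4) Compute $v_2$ by Algorithm 2, and $v_3$ by Algorithm 3 with input $v_2$, each from independent masks.
5) Set $v=\frac14\sum_{i=0}^3\zeta_iv_i$, with new Steinhaus variables $\zeta_i$.
6) From an independent graph block, compute $w$ as in Lemma II.4, with $R=(\sqrt\rho/\sigma)^{1/4}$.
7) Perform steps 2–6 independently $2k+1$ times. Among the results, choose the center $\hat w$ of a smallest $\operatorname{dist}$-ball containing $k+1$ results.
8) Output: $\hat x=\sqrt\rho\,\hat w$.

Step 7 is the median device of Nemirovski and Yudin [13]. All masks can be drawn in advance, and their law depends on neither $x$ nor $\sigma$. Their entries have modulus at most two. We count a mask once for each exposure.

**Theorem III.6.** *There are constants $K_0$ and $C$, depending only on $r$, such that Algorithm 4 uses $K_0$ masks and has the following property. For every fixed $x\in\mathbb C^G$, every given $\sigma>0$, and independent noise satisfying the assumptions of Section I,*

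$$\mathbb E\operatorname{dist}(\hat x,x)^2\le C\sigma^2.$$

*The expectation is over the masks, the noise and the algorithm. The expected number of arithmetic operations is*

$$O\big(M\log^2M+M\log(2+\|x\|/\sigma)\big).$$

*Proof.* In step 1, put $\Delta=\operatorname{Av}b_g-\|x\|^2$. By (2), $\mathbb E\Delta^2\lesssim\sigma^2(\|x\|+\sigma)^2$. Since $(\sqrt\rho-\|x\|)^2\le\min(|\Delta|,\Delta^2/\|x\|^2)$, we obtain

$$\mathbb E(\sqrt\rho-\|x\|)^2\lesssim\sigma^2. \tag{15}$$

If $\sigma>\sigma_0\|x\|$, this already proves the error bound, because $\hat w$ is a unit vector.

Otherwise, by homogeneity, assume $\|x\|=1$ and $\sigma\le\sigma_0$. By (15), it suffices to prove $\mathbb E\operatorname{dist}(\hat w,x)^2\lesssim\sigma^2$. The event $\rho\notin[\frac14,4]$ has probability $O(\sigma^2)$, so we may condition on a value of $\rho$ in this interval.

We claim that, in each repetition,

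$$\max_i|\langle v_i,x\rangle|\ge\epsilon/2\quad\text{with probability }1-O(\sigma^\tau). \tag{16}$$

If $\sigma\le M^{-\gamma/2}$, this is Lemma II.3 for $v_0$. If $\sigma>M^{-\gamma/2}$, it suffices to prove the inequality with high probability. There are three cases.

(i) If $x$ is compressible, Lemmas III.1 and II.3 apply to $v_1$.

(ii) If $\|x\|_\infty<M^{-\gamma}$, Lemma III.5 applies to $v_3$ with $\alpha=0$, whatever $v_2$ is.

(iii) Otherwise, Lemma III.2 applies to $v_2$. If $|\alpha|>\epsilon$, then $|\langle v_2,x\rangle|\ge\epsilon/2$. If $|\alpha|\le\epsilon$, we condition on the data of Algorithm 2 and apply Lemma III.5.

This proves (16).

Let $1\le t\le2/\sigma$. By (16) and (F4),

$$\mathbb P(|\langle v,x\rangle|<t^{-1/2})\lesssim\sigma^\tau+t^{-1/4}.$$

Lemma II.4 now gives $\mathbb P(\operatorname{dist}(w,x)>t\sigma)\lesssim t^{-\tau}$. For $t>2/\sigma$, this probability is zero.

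Suppose that at least $k+1$ results lie within $t\sigma$ of $x$. The ball in step 7 then has radius at most $2t\sigma$ and contains one of these results. Hence

$$\mathbb P(\operatorname{dist}(\hat w,x)>3t\sigma)\lesssim t^{-\tau(k+1)}.$$

Choose $k$ with $\tau(k+1)>2$ and integrate to obtain the error bound.

The costs stated after Algorithms 1–3 add up to $O(M\log^2M+M\log(2+\sqrt\rho/\sigma))$. Jensen's inequality and (15) bound the expectation of this quantity. ∎

### E. Lower bounds

The first statement below is a standard application of Fano's inequality. The second is a quantitative form of the obstruction from coordinate signals in [10].

**Proposition III.7.** *Consider any $K_0$ masks, deterministic or random, with entries of modulus at most two, and any estimator.*

(i) *Suppose that the complex numbers $V_gx(\ell)+\varepsilon_g(\ell)$ are observed, with independent circular Gaussian noise of variance $\sigma^2$. If $M$ is large and $s\ge\sigma$, some signal of norm $s$ has $\mathbb E\operatorname{dist}(\hat x,x)^2\ge c\sigma^2/K_0$, where $c>0$ is absolute.*

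(ii) *Suppose that the exact intensities are rounded down to multiples of $\Delta>0$. Then, for some standard basis vector $x$,*

$$\mathbb P\big(\operatorname{dist}(\hat x,x)<1/\sqrt2\big)\le(1+4/\Delta)^{K_0}/M.$$

*Proof.* (i) Put $\delta^2=c_1\sigma^2/(K_0M)$, with $c_1$ small. Consider signals of norm $s$ with $x(0)>0$ and all other entries equal to $\pm\delta$. The Varshamov–Gilbert bound provides $e^{(M-1)/8}$ such signals, any two of which differ in at least $(M-1)/4$ entries.

Their inner products are positive, so their squared distances modulo phase are at least $(M-1)\delta^2$. Given the masks, the Kullback–Leibler divergences between their data laws are at most $16c_1M$. Fano's inequality gives the claim.

(ii) The intensities of $e_m$ are the constants $|g(m)|^2\in[0,4]$. Given the masks, the $M$ basis vectors therefore produce at most $(1+4/\Delta)^{K_0}$ rounded data sets. Each output is at distance less than $1/\sqrt2$ from at most one basis vector. Averaging over $m$ proves the claim. ∎

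Thus the loss of phase in Theorem III.6 costs only a constant factor in the minimax error. A fixed rounding error forces order $\log M$ masks, even for non-uniform recovery, whereas a bounded number suffices under independent centered noise of the same size. We do not know whether one fixed collection of boundedly many masks achieves the bound of Theorem III.6 for all signals.
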